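# MAXIMUM NOISE LEVEL IN BLACK-BOX CONVEX OPTIMIZATION WHEN THE NOISE IS LIPSCHITZ ONLY ON AVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex $M$-Lipschitz function whose values are corrupted by a random function $\delta$, drawn once and then kept fixed. We assume only that $\delta(x)-\delta(y)$ has $L_k$-norm at most $\Delta\|x-y\|_2$ for each pair of points, where $2\le k\le\infty$. On a Euclidean ball of radius $R$ in $\mathbb R^d$, for accuracy $\varepsilon\lesssim MR/(\log^*d)^2$ and success probability $0.9$, we prove that the maximum noise level is $(\varepsilon/R)\min\{1,k/d\}$ up to absolute constants. A two-point method attains this level with $O(dM^2R^2/\varepsilon^2)$ oracle calls, and no algorithm improves its order, even if it sees the entire noisy function. For sufficiently small $\varepsilon$, we also determine the level on every origin-symmetric convex body up to logarithms. Finally, suppose that the noise is only sub-Gaussian at each point. Then, on the ball and for $\varepsilon\lesssim MR/\sqrt{\ln d}$, the level attainable with polynomially many calls is $\varepsilon/d$ up to logarithms, although exhaustive search tolerates nearly $\varepsilon/\sqrt d$.

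*Key words and phrases*: maximum noise level, black-box optimization, Lipschitz noise, adaptive queries.

## §1. Introduction

The error of a black box is often repeatable but random in origin. A simulator run with a fixed seed, or a loss computed on a fixed validation set, returns the same wrong value whenever it is called at the same point (cf. [2]). Such an error cannot be removed by repeating the query. Moreover, what is known about it is usually an estimate at each *fixed* point or pair of points, whereas an optimization method chooses its points after it has seen the error.

We consider the problem
$$\min_{x\in Q\subseteq\mathbb R^d}\{f(x):=\mathbb E_\xi f(x,\xi)\},\tag{1}$$
where $f$ is convex and $M$-Lipschitz, $Q$ is a convex set of radius $R$, and only noisy function values are available. The standard approach is to smooth $f$ and estimate its gradient by random finite differences [3, 4, 5]. The resulting methods are compared by the number of iterations $N$, the number of oracle calls $T$, and the maximum noise level $\Delta$ compatible with accuracy $\varepsilon$. Our subject is the third criterion.

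For noise with $\sup_x|\delta(x)|\le\Delta$, Risteski and Li [6] showed that the level attainable on a ball with polynomially many calls is $\max\{\varepsilon^2/(\sqrt dMR),\varepsilon/d\}$ up to logarithms. The second term comes from simulated annealing [7]. Sharper impossibility results and further function classes are treated in [8]. Noise that is independent of the current search direction is considered in [10].

Lobanov and Gasnikov [1] (see also [9]) observed that regularity of the noise helps. If $\delta$ is $\Delta$-Lipschitz, they obtain the level $\varepsilon/(R\sqrt d)$. We ask how much of this benefit remains when the Lipschitz condition holds only on average:
$$\big(\mathbb E|\delta(x)-\delta(y)|^k\big)^{1/k}\le\Delta\|x-y\|_2 .$$
The case $k=\infty$ is the assumption of [1], and $k=2$ is a mean-square bound on finite differences. For $k<d$ the realizations of $\delta$ may be unbounded, so estimates for uniformly bounded noise do not apply.

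Our results, all for success probability $0.9$, are as follows.

- **The exact order on the ball** (Theorems 1 and 2). For $2\le k\le\infty$ and $\varepsilon\lesssim MR/(\log^*d)^2$, the maximum noise level is
$$\Delta\asymp\frac{\varepsilon}{R}\min\Big\{1,\frac kd\Big\}.$$
Thus the level of [1] is attainable exactly when $k\gtrsim\sqrt d$, and second moments give $\varepsilon/(Rd)$. The endpoint $k=\infty$ is elementary, because the bias of the gradient estimate is an average of $\nabla\delta$. The substance of the result is the range $k<d$.
- **Other feasible sets** (Theorem 3). Let $Q$ be an origin-symmetric convex body, $2\le k\le d$ and $\varepsilon\lesssim MR/(d\ln^3(2d))$. Then the level is $\varepsilon/(R+\Gamma(Q)/k)$ up to a factor $\ln^{5/2}(2d)$, where $\Gamma(Q)$ is an optimally rescaled Gaussian width.
- **Noise without regularity** (Theorem 4). Suppose that each $\delta(x)$ is sub-Gaussian with parameter $\Delta$, the objective is deterministic, $Q$ is a ball and $\varepsilon\lesssim MR/\sqrt{\ln d}$. Then the level attainable with polynomially many calls is $\varepsilon/d$ up to logarithms. The term $\varepsilon^2/(\sqrt dMR)$ of [6] disappears.

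Several of our tools come from adaptive data analysis. Masking a concentrated statistic with fresh noise is due to Bassily and Freund [12]. The comparison of real, stopped and noiseless runs appears in [13], and related change-of-measure arguments are used in [14, 15]. Our impossibility proofs combine a chain function [17] with the fingerprinting principle [16], by which small errors in early answers allow an adversary to recognize later queries. Amir, Carmon, Koren and Livni [11] proved a related limitation for methods that reuse one sample of convex losses. Their result concerns the number of iterations in exponentially large dimension, whereas Theorem 2 holds for any number of queries.

## §2. Notation and Assumptions

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L_k}=(\mathbb E|X|^k)^{1/k}$. The $l_p$-ball of radius $r$ is $B_p^d(r)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\asymp$ hide such constants. The vectors $z,z_1,z_2,\dots$ are independent standard Gaussians, and $w(K)=\mathbb E\max_{x\in K}\langle z,x\rangle$ is the Gaussian width. We put
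$$a_1=1,\qquad a_{j+1}=2^{a_j},\qquad \log^*d=\min\{j:a_j\ge d\}.$$

Throughout, $d\ge2$, the set $Q$ is convex and compact, $R=\max_{x\in Q}\|x\|$, and $0<\varepsilon\le MR$. We denote a solution of (1) by $x_*$ and put $f^*=f(x_*)$.

*Assumption on the objective function.*

**Assumption 1.** *The function $f$ is convex on $\mathbb R^d$. Each $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz in the Euclidean norm, and $\mathbb EM^2(\xi)\le M^2$.*

*Assumptions on the noise.*

**Definition 1** (Zero-order oracle). *A jointly measurable random function $\delta:\mathbb R^d\to\mathbb R$ is drawn once, before the run. It is independent of the samples $\xi$ and of the randomness of the algorithm. Its law is unknown and may depend on $f$. The oracle returns*
$$f_\delta(x,\xi)=f(x,\xi)+\delta(x),$$
*and the same $\xi$ may be used at two points.*

**Assumption 2** (Lipschitz noise in $L_k$). *For a given $k\in[2,\infty]$ and all $x,y\in\mathbb R^d$,*
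$$\|\delta(x)-\delta(y)\|_{L_k}\le\Delta\|x-y\|.$$

For example, the unbounded function $\delta(x)=\|x-z\|^{-\alpha}$ satisfies this assumption with a finite $\Delta$ when $0<\alpha<d/k-1$. In Section 5 we use the following assumption instead.

**Assumption 3** (Sub-Gaussian values). *For all $x$ and $t>0$, $\ \mathbb P(|\delta(x)|>t)\le2\exp(-t^2/\Delta^2)$.*

**Definition 2** (Maximum noise level). *An algorithm tolerates the level $\Delta$ if, for every objective and every noise law satisfying the assumptions, it returns $\hat x\in Q$ with $f(\hat x)-f^*\le\varepsilon$ with probability at least $0.9$. This probability includes the draw of $\delta$. Under Assumptions 1 and 2, $\Delta_k^*(Q)$ is the supremum of the levels tolerated by some algorithm, with no limit on the number of calls.*

## §3. Idea of the masking scheme

Assumption 2 gives information only at points that are independent of $\delta$. We therefore add Gaussian noise to the gradient estimates, so that the trajectory depends only weakly on $\delta$. With $k$ moments, a relative entropy of order $k$ can be afforded.

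Let $e$ and $\tilde e$ be uniform on the unit sphere and the unit ball. For a function $\phi$ and $\gamma>0$, put
$$\phi_\gamma(x)=\mathbb E\phi(x+\gamma\tilde e),\qquad D_\phi(x,e)=\frac{\phi(x+\gamma e)-\phi(x-\gamma e)}{2\gamma}.$$
The function $f_\gamma$ is convex and $M$-Lipschitz, and $f\le f_\gamma\le f+\gamma M$. For smooth $\phi$,
$$\nabla\phi_\gamma(x)=d\,\mathbb E_e[D_\phi(x,e)e],\qquad \mathbb E_eD_\phi(x,e)^2\le\frac{\mathbb E_e\|\nabla\phi(x+\gamma e)\|^2}{d-1}.\tag{2}$$
The identity is from [3], and the inequality is the Poincaré inequality on the sphere. Both extend to Lipschitz $\phi$ by approximation, with the squared Lipschitz constant in the numerator.

With $B\ge d$ independent pairs $(e_i,\xi_i)$, the gradient estimate at $x$ is
$$\frac dB\sum_{i=1}^BD_{f_\delta(\cdot,\xi_i)}(x,e_i)\,e_i=G+\zeta,$$
where $G$ is the contribution of $f$ and $\zeta$ is that of $\delta$. By (2), $\mathbb EG=\nabla f_\gamma(x)$ and $\mathbb E\|G\|^2\le3M^2$.

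For fixed $\delta$, let
$$V(x)=d\,\mathbb E_eD_\delta(x,e)^2,\qquad b(x)=\mathbb E_e\zeta,$$
with $b(x)=0$ if $V(x)=\infty$. The Cauchy–Schwarz inequality gives $\|b\|^2\le V$. By independence within the batch, for every matrix $A$,
$$\mathbb E_e\|A\zeta\|^2\le\|Ab\|^2+\frac dB\|A\|^2V,\qquad\text{and hence}\qquad\mathbb E_e\|\zeta\|^2\le2V.\tag{3}$$

We first bound these quantities at a fixed point.

**Lemma 1.** *Let $2\le k<\infty$, and let a random vector $Z$ satisfy $\|\langle Z,y\rangle\|_{L_k}\le\Delta\|y\|$ for all $y$. Then, for every matrix $A$,*
$$\big\|\|AZ\|\big\|_{L_k}\le C\Delta\big(\|A\|_F/\sqrt k+\|A\|\big).$$

**Proof.** Take $z$ independent of $Z$ and consider $\|\langle AZ,z\rangle\|_{L_k}$. Conditioning on $Z$ shows that it is at least $c\sqrt k\,\|\|AZ\|\|_{L_k}$. Conditioning on $z$ shows that it is at most $\Delta\|\|A^\top z\|\|_{L_k}$. By Gaussian concentration, the latter is at most $\Delta(\|A\|_F+C\sqrt k\|A\|)$. □

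**Lemma 2** (Bias and second moment). *Under Assumption 2 with $k\le d$, for all fixed $x,y$,*
$$\|\langle b(x),y\rangle\|_{L_k}\le\Delta\|y\|,\qquad\|V(x)\|_{L_{k/2}}\le C\Delta^2d/k.$$

**Proof.** Suppose first that $\delta$ has smooth realizations. Fatou's lemma gives $\|\langle\nabla\delta(x),y\rangle\|_{L_k}\le\Delta\|y\|$ at every point. Lemma 1 then gives $\|\|\nabla\delta(x)\|\|_{L_k}\le C\Delta\sqrt{d/k}$. By (2),
$$b(x)=\mathbb E_{\tilde e}\nabla\delta(x+\gamma\tilde e),\qquad V(x)\le2\,\mathbb E_e\|\nabla\delta(x+\gamma e)\|^2,$$
and both claims follow from Minkowski's inequality.

In general, Assumption 2 implies that $\delta$ is almost surely locally integrable. Convolve it with a smooth probability density supported in $B_2^d(\varrho)$. The result satisfies Assumption 2 and differs from $\delta$ by at most $\Delta\varrho$ in $L_k$ at every point. By Minkowski's inequality, the corresponding $b(x)$ and $\sqrt{V(x)}$ converge in $L_k$ to those of $\delta$ as $\varrho\to0$. □

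Fix an invertible matrix $S$. A *masked method* makes $N$ steps. At step $t$ it chooses $x_t$ as a function of $g_1,\dots,g_{t-1}$, computes the estimate at $x_t$ with a fresh batch, and forms
$$g_t=G_t+\zeta_t+Sz_t.$$
The next lemma transfers bounds at fixed points to the trajectory of such a method.

**Lemma 3** (Masking). *Let $2\le k<\infty$. Let $\psi(x)=\psi(x,\delta)$ satisfy*
$$\psi(x)\ge\mathbb E_e\|S^{-1}\zeta\|^2,\qquad N\|\psi(x)\|_{L_{k/2}}\le10^{-4}k$$
*for every $x$. Define the stopped run, using the same random variables, by*
$$g_t=G_t+I_t\zeta_t+Sz_t,\qquad I_t=\mathbf 1\Big\{\sum_{i\le t}\psi(x_i)\le k/40\Big\}.$$
*Then $\sum_tI_t\psi(x_t)\le k/40$, and the stopped and real runs coincide with probability at least $0.96$.*

**Proof.** The first claim holds by definition. The runs coincide outside the event $\mathcal E=\{I_N=0\}$.

Let $P_1$ be the joint law of $\delta$, the batches and $g_1,\dots,g_N$ in the stopped run. Let $P_0$ be their law in the noiseless run $g_t=G_t+Sz_t$. The indicator $I_t$ is determined before the $t$-th batch is drawn. Hence the chain rule for relative entropy gives
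$$\mathrm{KL}(P_1\|P_0)=\frac12\mathbb E_1\sum_tI_t\|S^{-1}\zeta_t\|^2\le\frac12\mathbb E_1\sum_tI_t\psi(x_t)\le\frac k{80}.$$

Under $P_0$ the points $x_t$ are independent of $\delta$, so $\|\sum_t\psi(x_t)\|_{L_{k/2}}\le10^{-4}k$. Markov's inequality gives $P_0(\mathcal E)\le250^{-k/2}$.

Apply the variational inequality $\mathbb E_1X\le\mathrm{KL}(P_1\|P_0)+\ln\mathbb E_0\exp X$ to $X=\frac k2\mathbf 1_{\mathcal E}$. We get
$$\frac k2P_1(\mathcal E)\le\frac k{80}+\Big(\frac{3}{250}\Big)^{k/2}.$$
Since $k\ge2$, it follows that $P_1(\mathcal E)<0.04$. □

## §4. Main Results

We begin with the level that the masking scheme attains.

**Theorem 1.** *Let Assumptions 1 and 2 hold with*
$$\Delta\le c\,\frac\varepsilon R\min\Big\{1,\frac kd\Big\}.$$
*Take $B=d$, $S=(M/\sqrt d)I$, $\gamma=\varepsilon/(40M)$, $N=\lceil(240MR/\varepsilon)^2\rceil$ and $\eta=R/(M\sqrt{2N})$. Starting from any $x_1\in Q$, let $x_{t+1}$ be the projection of $x_t-\eta g_t$ onto $Q$. Then $\bar x=\frac1N\sum_{t\le N}x_t$ satisfies $f(\bar x)-f^*\le\varepsilon$ with probability at least $0.9$. The method makes $T=2dN$ oracle calls.*

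**Proof.** We may assume $k\le d$, since $L_k$-norms increase with $k$. Put $\psi=2dV/M^2$. By Lemma 2,
$$N\|\psi(x)\|_{L_{k/2}}\le\frac{CR^2d^2\Delta^2}{k\varepsilon^2}\le10^{-4}k.$$
Together with (3), this shows that Lemma 3 applies.

In the stopped run,
$$\mathbb E\sum_tI_t\|\zeta_t\|^2\le\frac{M^2}d\cdot\frac k{40}\le\frac{M^2}{40},\qquad\text{and so}\qquad\mathbb E\sum_t\|g_t\|^2\le8NM^2.$$
The usual estimate for projected steps is
$$\sum_t\langle g_t,x_t-x_*\rangle\le\frac{2R^2}\eta+\frac\eta2\sum_t\|g_t\|^2.$$
The vector $G_t+Sz_t$ has conditional mean $\nabla f_\gamma(x_t)$. Therefore
$$\mathbb E\sum_t\langle\nabla f_\gamma(x_t),x_t-x_*\rangle\le4\sqrt2\,MR\sqrt N+2R\,\mathbb E\sum_tI_t\|\zeta_t\|\le6MR\sqrt N.$$
By convexity, $\mathbb Ef(\bar x)-f^*\le6MR/\sqrt N+\gamma M\le\varepsilon/20$. So the stopped run fails with probability at most $0.05$, and the real run with probability at most $0.09$. □

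To show that this level cannot be improved, we construct one noisy function that is consistent with two incompatible objectives. We use the standard bounds for a uniform unit vector $v$ in an $n$-dimensional space:
$$\mathbb P(|\langle v,y\rangle|>s\|y\|)\le2\exp(-ns^2/2),\qquad\|\langle v,y\rangle\|_{L_r}\le C\|y\|\sqrt{r/n}\quad(r\ge2).\tag{4}$$

**Lemma 4** (Two objectives, one oracle). *For every $m\ge1$ and $k\in[2,\infty]$ there are random parameters $u^+,u^-$ and $C^1$ functions $f_+,f_-,F$ on $\mathbb R^m$ with the following properties. Here $f_\pm$ is determined by $u^\pm$, and $F$ by the pair.*

1. *The function $f_\pm$ is convex, nonnegative and $50(\log^*m)^2$-Lipschitz, and it vanishes at a point $x_\pm$ with $\|x_\pm\|\le1.01$.*
2. *$\max\{f_+(x),f_-(x)\}>1/5$ for all $x$.*
3. *Conditionally on $u^\pm$, the function $F-f_\pm$ satisfies Assumption 2 with $\Delta=C\min\{1,k/m\}$.*

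The objectives are chains built on two sequences of directions. The first directions almost agree and the last are orthogonal. Given one sequence, a fixed point at which a late link is active is very likely to correlate more strongly with that sequence than with the other. The oracle answers according to the stronger correlation.

**Proof.** Put $\tau_j=1/(100j^2)$ and
$$h_j(s)=\int_0^s\min\{1,(r/\tau_j-1)_+\}\,dr,\qquad W_j(x)=50j\,h_1(\|x\|-1).$$
The function $h_j$ is convex, $0\le h_j'\le1$, and $h_j'$ is $\tau_j^{-1}$-Lipschitz. Both $h_j$ and $h_j'$ vanish on $(-\infty,\tau_j]$, and $h_j(s)\ge s-2\tau_j$.

Choose an absolute constant $m_0$ such that $m\ge6(\log^*m)^2$ for all $m\ge m_0$. If $m<m_0$ or $k\ge m$, fix a unit vector $u$ and take
$$f_\pm=W_1+h_1(1\mp\langle u,x\rangle-W_1),\qquad F=(f_++f_-)/2.$$
Property 1 is checked as below. Property 2 holds because $\max f_\pm\ge1-2\tau_1$, and property 3 holds because $F-f_\pm$ is $50$-Lipschitz. From now on, $m\ge m_0$ and $k<m$.

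*The objectives.* Let $\sigma_j=\min\{1,a_j\sqrt{k/m}\}$, and let $J$ be the first index with $\sigma_J=1$. Then $2\le J\le\log^*m$. Choose mutually orthogonal subspaces $H_1,\dots,H_J$ of dimensions $m_j=\lfloor m/(2j^2)\rfloor$. Note that $m_j-1\ge m/(6j^2)$.

Independently for each $j$, draw a uniform orthonormal pair $(u_j^+,v_j)$ in $H_j$ and put
$$u_j^-=\sqrt{1-\sigma_j^2}\,u_j^++\sigma_jv_j.$$
The pair $(u_j^+,u_j^-)$ is uniform among pairs of unit vectors at a given angle. Hence the joint law is invariant under exchanging $u^+$ and $u^-$.

Let $\lambda_j=10j$ for $j<J$ and $\lambda_J=1$. With $t_j^\pm=\langle u_j^\pm,x\rangle$, define
$$\ell_1^\pm=1-\lambda_1t_1^\pm,\qquad\ell_j^\pm=\lambda_{j-1}t_{j-1}^\pm-\lambda_jt_j^\pm\quad(j\ge2),$$
$$\varphi_j^\pm=h_j(\ell_j^\pm-W_j),\qquad f_\pm=\sum_{j=1}^J(W_j+\varphi_j^\pm).$$

The map $(\ell,W)\mapsto W+h_j(\ell-W)$ is convex and nondecreasing in $W$, so each summand is convex. Its gradient is a convex combination of $\nabla\ell_j^\pm$ and $\nabla W_j$, and has norm at most $50j$. The point $x_\pm=\sum_ju_j^\pm/\lambda_j$ has norm at most $1.01$, and all $\ell_j^\pm$ and $W_j$ vanish there. This proves property 1.

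Next,
$$f_\pm\ge\sum_j(\ell_j^\pm-2\tau_j)\ge0.967-t_J^\pm.$$
If both functions were at most $1/5$ at $x$, then $t_J^\pm\ge0.767$. Since $u_J^+\perp u_J^-$, this would give $\|x\|\ge1.08$ and $f_\pm(x)\ge W_1(x)\ge3$. This contradiction proves property 2.

*The oracle.* Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ with $\chi(-s)=1-\chi(s)$ and $\chi=1$ on $[1,\infty)$. Put $\chi_1=1/2$. For $j\ge2$, put $\rho_j=\tau_j/(100j)$ and
$$Y_j=\frac1{\rho_j^2}\sum_{i\in\{j-1,j\}}\frac{(t_i^+)^2-(t_i^-)^2}{\sigma_i^2},\qquad\chi_j=\chi(Y_j).$$
Define
$$F=\sum_{j=1}^J\big(W_j+\chi_j\varphi_j^++(1-\chi_j)\varphi_j^-\big).$$
Exchanging $u^+$ and $u^-$ leaves $F$ unchanged. It therefore suffices to prove property 3 for
$$F-f_+=\sum_j\delta_j,\qquad\delta_j=(1-\chi_j)(\varphi_j^--\varphi_j^+).$$

Condition on $u^+$, and fix a point $x$ and a unit vector $y$. We will show that
$$\sum_j\|\partial_y\delta_j(x)\|_{L_k}\le Ck/m.\tag{5}$$
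Property 3 then follows by integration along segments. If $\|x\|\ge2$, then $W_j\ge1+20j\|x\|\ge\ell_j^\pm$, and all terms of (5) vanish. So let $\|x\|\le2$. Below, $C_j$ denotes a quantity of the form $Cj^C$.

*Size of the derivative.* Let
$$X_j=\sum_{i\in\{j-1,j\},\ i\ge1}\big(|\langle u_i^+-u_i^-,x\rangle|+|\langle u_i^+-u_i^-,y\rangle|\big).$$
By (4) and the inequality $1-\sqrt{1-\sigma^2}\le\sigma^2$,
$$\|X_j\|_{L_{4k}}\le C\big(\sigma_j^2+j\sigma_j\sqrt{k/m}\big)\le C_ja_j^2\,k/m.\tag{6}$$
Since $h_j$ and $h_j'$ are Lipschitz, both $|\varphi_j^--\varphi_j^+|$ and $|\partial_y(\varphi_j^--\varphi_j^+)|$ are at most $C_jX_j$. Since $\sigma_i^2\ge k/m$, we also have $|\partial_yY_j|\le C_jX_jm/k$. Thus
$$|\partial_y\delta_j|\le C_j\big(X_j+X_j^2\,m/k\big).\tag{7}$$
This bounds the term $j=1$ of (5) by $Ck/m$.

*The derivative is rarely nonzero.* For $j\ge2$, write $\nu_i=\langle v_i,x\rangle$. Let $\mathcal E_j$ be the event that $|\nu_i|>\rho_j\sigma_i$ for some $i\in\{j-1,j\}$. By (4) and the equality $\sigma_{j-1}^2=a_{j-1}^2k/m$,
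$$\mathbb P(\mathcal E_j)\le4\exp(-ka_{j-1}^2/C_j).\tag{8}$$
Outside $\mathcal E_j$, for both indices $i$,
$$\frac{(t_i^+)^2-(t_i^-)^2}{\sigma_i^2}=(t_i^+)^2-2\sqrt{1-\sigma_i^2}\,t_i^+\frac{\nu_i}{\sigma_i}-\nu_i^2\ge\frac12(t_i^+)^2-3\rho_j^2 .$$
There are now two cases.

- If $Y_j\ge1$, then $1-\chi_j$ and its derivative vanish at $x$.
- If $Y_j<1$, the last display gives $|t_i^+|\le4\rho_j$, and so $|t_i^-|\le5\rho_j$. Then $|\ell_j^\pm|\le100j\rho_j=\tau_j$. Hence both $\varphi_j^\pm$ and their derivatives vanish at $x$.

In either case $\partial_y\delta_j(x)=0$. Hölder's inequality and (6)–(8) now give
$$\|\partial_y\delta_j\|_{L_k}\le\|\partial_y\delta_j\|_{L_{2k}}\,\mathbb P(\mathcal E_j)^{1/(2k)}\le\frac km\,C_j\,a_j^4\exp(-a_{j-1}^2/C_j).$$
Here $a_j^4=16^{a_{j-1}}$ and $a_{j-1}\ge2^{j-2}$. So the coefficients of $k/m$ form a convergent series that does not depend on $k$ or $m$. This proves (5). □

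We can now complete the main result.

**Theorem 2.** *Let $2\le k\le\infty$, $B_2^d(r)\subseteq Q$ and $\varepsilon\le Mr/(500(\log^*d)^2)$. Then*
$$\Delta_k^*(Q)\le C\,\frac\varepsilon r\min\Big\{1,\frac kd\Big\}.$$
*This holds even for deterministic objectives and for algorithms that are given the entire function $f+\delta$. In particular, for $\varepsilon\le MR/(500(\log^*d)^2)$,*
$$\Delta_k^*\big(B_2^d(R)\big)\asymp\frac\varepsilon R\min\Big\{1,\frac kd\Big\}.$$

**Proof.** Apply Lemma 4 with $m=d$. Take the objectives $5\varepsilon f_\pm(2x/r)$ and the oracle $5\varepsilon F(2x/r)$. Both objectives are $M$-Lipschitz, have minimum $0$ on $Q$, and have no common $\varepsilon$-solution.

The algorithm sees the same function in both cases. So for one of the signs its success probability is at most $1/2$. The same is then true conditionally on some value of the corresponding $u^\pm$. That value fixes the objective, and the conditional law of the noise satisfies Assumption 2 at the stated level. The last claim follows from Theorem 1. □

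Multiplying the hard noise by an independent random sign leaves a failure probability of at least $1/4$. Thus Theorem 2 also holds for symmetric noise with zero mean.

**Remark 1** (Smooth setting). Each summand of $f_\pm$ has a $Cj^4$-Lipschitz gradient. Hence Theorem 2 remains valid for $L$-smooth objectives whenever $L\ge C(\log^*d)^5\varepsilon/r^2$.

**Remark 2** (Gradient oracle). Suppose that the oracle returns a subgradient plus an error $\zeta(x)$, drawn once, with $\|\|\zeta(x)\|\|_{L_k}\le\Lambda$ at each point and $2\le k\le d$. On the ball, for $\varepsilon$ as in Theorem 2, the maximum level is
$$\Lambda\asymp\frac\varepsilon R\sqrt{\frac kd}.$$
For attainability, repeat the proof of Theorem 1 with $\psi=d\|\zeta\|^2/M^2$. For impossibility, take $\zeta=\nabla\delta$ in Theorem 2 and apply Lemma 1. So a persistent gradient error bounded in mean square costs a factor $\sqrt d$ more than a uniformly bounded one.

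We now turn to general feasible sets. Define
$$\Gamma(Q)=\inf_{A\succ0}\|A^{-1}\|_F\,w(AQ),\qquad R_k=R+\frac{\Gamma(Q)}k .$$
The matrix $A$ is the shape of the mask. The factor $\|A^{-1}\|_F$ governs how much the trajectory reveals about $\delta$, and $w(AQ)$ governs the error caused by the mask. Taking $A=I$ shows that $\Gamma(Q)\le dR$.

**Lemma 5.** *Let $Q$ be an origin-symmetric convex body with norm $\|\cdot\|_Q$. There is a subspace $H$ of some dimension $m\ge1$ such that a uniform unit vector $v\in H$ satisfies*
$$\mathbb E\|v\|_Q\le Cm\ln^{5/2}(2d)/\Gamma(Q).$$

**Proof.** We adapt the argument for the $\ell$-position. Let $\|\cdot\|_*$ be the dual norm, and let $\mathcal A$ be the compact convex set of matrices with $\mathbb E\|Az\|_*^2\le1$. Pisier's bound on the $K$-convexity constant and the Figiel–Tomczak-Jaegermann lemma [20, Chapters 2–3] give, for every matrix $X$,
$$\mathbb E\|Xz\|_Q\le C\ln(2d)\max_{A'\in\mathcal A}\operatorname{tr}(X^\top A').\tag{9}$$

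Let $A$ minimize $\|A^{-1}\|_F$ over $\mathcal A$, and call the minimum $\mu$. By polar decomposition we may take $A\succ0$. Then $w(AQ)\le1$, so $\mu\ge\Gamma(Q)$. First-order optimality gives $\operatorname{tr}(A^{-3}A')\le\operatorname{tr}A^{-2}=\mu^2$ for all $A'\in\mathcal A$. By (9),
$$\mathbb E\|A^{-3}z\|_Q\le C\mu^2\ln(2d).$$

Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $A^{-1}$. Since $\sum\alpha_i^2=\mu^2$, some $m$ satisfies $m\alpha_m^2\ge\mu^2/(1+\ln d)$. Let $H$ be the span of the first $m$ eigenvectors, with orthogonal projector $P_H$. As $A^{-6}\succeq\alpha_m^6P_H$, Jensen's inequality gives
$$\mathbb E\|A^{-3}z\|_Q\ge\alpha_m^3\,\mathbb E\|P_Hz\|_Q\ge c\,\alpha_m^3\sqrt m\;\mathbb E\|v\|_Q.$$
Combining these bounds proves the lemma. □

The method in the next proof is a form of the perturbed leader algorithm [18]. Gaussian width plays a similar role in private optimization [19].

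**Theorem 3.** *Let $Q$ be an origin-symmetric convex body and $2\le k\le d$. Under Assumptions 1 and 2, the level $c\varepsilon/R_k$ is tolerated with a number of calls polynomial in $d$ and $MR/\varepsilon$. If $\varepsilon\le cMR/(d\ln^3(2d))$, then*
$$\frac{c\,\varepsilon}{R+\Gamma(Q)/k}\le\Delta_k^*(Q)\le\frac{C\ln^{5/2}(2d)\,\varepsilon}{R+\Gamma(Q)/k}.$$

**Proof.** *The mask.* We may assume $\Delta=c\varepsilon/R_k$. Choose $A_0\succ0$ with $\|A_0^{-1}\|_F=\sqrt k$ and $w(A_0Q)\le2\Gamma(Q)/\sqrt k$. At most $k$ eigenvalues of $A_0$ are below $1$. Let $P$ project onto their eigenvectors, and put $A=A_0+P$. Then
$$\|A^{-1}\|\le1,\qquad\|A^{-1}\|_F\le\sqrt k,\qquad w(AQ)\le2\sqrt k\,R_k.$$
Lemmas 1 and 2 give $\|\|A^{-1}b(x)\|\|_{L_k}\le C\Delta$.

Sudakov's inequality [20, Chapter 5] states that a set $K$ can be covered by $\exp(Cw(K)^2/r^2)$ balls of radius $r$ centered in $K$. So $AQ$ is covered by at most $\exp k$ balls of radius $CR_k$, with centers $Ay_i$, $y_i\in Q$. Therefore
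$$b_Q(x):=\max_{y\in Q}\langle b(x),y\rangle\le\max_i|\langle b(x),y_i\rangle|+CR_k\|A^{-1}b(x)\|.$$
Bounding the $k$-th power of the maximum over $i$ by the sum, we get $\|b_Q(x)\|_{L_k}\le C\Delta R_k$.

Take $B=d^2$, $\gamma=\varepsilon/(40M)$ and $S=sA$, where $s^2=C_0N\Delta^2/k$. Put
$$\psi=s^{-2}\big(\|A^{-1}b\|^2+V/d+b_Q^2/R_k^2\big).$$
By (3) and the bounds above, Lemma 3 applies if the absolute constant $C_0$ is large enough. In the stopped run, write $\tilde g_t=G_t+I_t\zeta_t$. From $\sum_tI_t\psi(x_t)\le k/40$, (3) and $\Delta\le M$ we obtain
$$\sum_tI_tb_Q(x_t)\le CN\Delta R_k,\qquad\mathbb E\sum_t\|\tilde g_t\|^2\le CNdM^2.\tag{10}$$

*The method.* For $0\le t\le N$, let
$$\Phi_t(\theta)=\mathbb E\max_{x\in Q}\langle\theta+\sqrt{2N-t}\,Sz,x\rangle,\qquad\theta_t=-\sum_{i\le t}g_i.$$
Use the points $x_t=\nabla\Phi_{t-1}(\theta_{t-1})\in Q$ and return their average $\bar x$.

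Each $\Phi_t$ is a Gaussian smoothing of an $R$-Lipschitz function, with covariance at least $Ns^2I$. Its gradient is therefore $R/(s\sqrt N)$-Lipschitz. Averaging over $z_t$ gives
$$\mathbb E_{z_t}\Phi_t(\theta_t)=\Phi_{t-1}(\theta_{t-1}-\tilde g_t)\le\Phi_{t-1}(\theta_{t-1})-\langle\tilde g_t,x_t\rangle+\frac{R\|\tilde g_t\|^2}{2s\sqrt N}.$$
Sum over $t$, using $\Phi_0(0)=s\sqrt{2N}\,w(AQ)$ and $\Phi_N(\theta_N)\ge\langle\theta_N,x_*\rangle$. With (10), this yields
$$\mathbb E\sum_t\langle\tilde g_t,x_t-x_*\rangle\le CN\Delta R_k+Cd^{3/2}M^2R/\Delta.$$
The conditional mean of $\tilde g_t$ is $\nabla f_\gamma(x_t)+I_tb(x_t)$, and $|\langle b(x_t),x_t-x_*\rangle|\le2b_Q(x_t)$. Using (10) again,
$$\mathbb Ef(\bar x)-f^*\le C\Delta R_k+\frac{Cd^{3/2}M^2R}{N\Delta}+\gamma M.$$
This is at most $\varepsilon/20$ for small $c$ and a suitable $N=O(d^{5/2}M^2R^2/\varepsilon^2)$. We conclude as in Theorem 1.

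*Impossibility.* Let $u$ be a unit vector with $Ru\in Q$. The objectives $\pm2\varepsilon\langle u,x\rangle/R$, with an oracle that always returns $0$, show that $\Delta_k^*(Q)\le2\varepsilon/R$. This suffices when $\Gamma(Q)\le kR$.

Otherwise, take $H$ from Lemma 5 and put $r=1/(100\,\mathbb E\|v\|_Q)$. Apply Lemma 4 in $H$, and let $U$ be an independent uniform orthogonal map of $H$. Use the objectives $5\varepsilon f_\pm(2UP_Hx/r)$ and the oracle $5\varepsilon F(2UP_Hx/r)$. Since $r\ge cR/(d\ln^{5/2}(2d))$, the objectives are $M$-Lipschitz.

By Markov's inequality, each minimizer $rU^\top x_\pm/2$ lies in $Q$ with probability at least $0.99$. When both do, the two success events are disjoint. So the two success probabilities sum to at most $1.02$, and one of them is at most $0.51$. Fix $U$ and $u^\pm$ as in Theorem 2. The noise level is at most
$$\frac{C\varepsilon k}{rm}\le\frac{C\varepsilon k\ln^{5/2}(2d)}{\Gamma(Q)}.\qquad\square$$

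**Remark 3** ($l_p$-balls). Let $Q=B_p^d(R)$ with $1<p\le2$ and $1/p+1/q=1$. Then $\Gamma(Q)\le\sqrt d\,w(Q)\le C\sqrt q\,d^{3/2-1/p}R$, and $Q$ contains $B_2^d(Rd^{1/2-1/p})$. For $k$ and $\varepsilon$ as in the second part of Theorem 3, Theorems 2 and 3 and the bound $2\varepsilon/R$ show that the level is
$$\frac\varepsilon R\min\Big\{1,\frac k{d^{3/2-1/p}}\Big\}$$
up to a factor $C\sqrt q$. For $p=1$ the same holds up to $C\sqrt{\ln(2d)}$.

## §5. Noise without the Lipschitz assumption

For comparison, we now control only the size of the noise at each point.

**Theorem 4.** *Let $Q=B_2^d(R)$, let $f(x,\xi)=f(x)$, and let Assumptions 1 and 3 hold.*

*(a) The level $c\varepsilon/\big(d\sqrt{\ln(2dMR/\varepsilon)}\big)$ is tolerated with a number of calls polynomial in $d$ and $MR/\varepsilon$.*

*(b) If $\varepsilon\le cMR/\sqrt{\ln(2d)}$, then no algorithm with $T\ge1$ calls tolerates the level $C\varepsilon\ln^4(2d)\ln(2dT)/d$.*

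**Proof of (a).** We use annealing, as in [7], and control the law of every query. Scale so that $M=R=1$, and put $K=\lceil100(d+1)/\varepsilon\rceil$. Start from a uniform point of $Q$. For $\beta=1,\dots,K$, make $n$ steps of the lazy Metropolis walk for the density $\exp(-\beta f_\delta)$ on $Q$, with proposals uniform in a ball of radius $1/K$. Return the last point.

First replace $\delta$ by its truncation $\tilde\delta$ to $[-1/(4K),1/(4K)]$. Let $\pi_\beta$ and $\tilde\pi_\beta$ be the probability densities on $Q$ proportional to $\exp(-\beta f)$ and $\exp(-\beta(f+\tilde\delta))$. They differ by a factor of at most $2$.

We use the following result [21, Section 3]. Consider the Metropolis ball walk of radius $h$ for a log-concave density on a convex body of diameter $D$. If it accepts with probability at least $a$ from every point, then its conductance is at least $ca^2h/(dD)$.

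For $\pi_\beta$ we may take $a$ to be an absolute constant, since $\beta/K\le1$ and a proposal stays in $Q$ with probability at least $1/3$. Adding $\tilde\delta$ changes the stationary density and the acceptance probabilities by bounded factors. By Cheeger's inequality, the perturbed walk has spectral gap at least $c/(dK)^2$. So $n=\lceil C(dK)^2\rceil$ steps reduce the $L_2$-distance to stationarity by a factor of $1000$.

Consecutive densities $\tilde\pi_\beta$ differ by a factor of at most $\exp3$. By induction on $\beta$, the density of the current point relative to $\tilde\pi_\beta$ has $L_2(\tilde\pi_\beta)$-norm at most $9$ throughout stage $\beta$, and is within $0.01$ of $1$ at its end. Also, $\mathbb E_{\pi_K}f-f^*\le(d+1)/K$ by [7, Theorem 7]. Hence the truncated run fails with probability at most $0.03$.

Let $p_\delta(x)$ be the probability that $\delta\ne\tilde\delta$ at $x$ or at a proposal from $x$. Given $\delta$, one step of the truncated run meets such a point with probability at most $C\|p_\delta\|_{L_2(\pi_\beta)}$. Since $\pi_\beta$ does not depend on $\delta$, Assumption 3 bounds the expectation of this quantity by $C\exp(-1/(32K^2\Delta^2))$. At the stated level, the sum over all $nK$ steps is below $0.01$. So the real and truncated runs agree with probability at least $0.99$. □

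**Proof of (b).** Scale so that $R=\varepsilon=1$. The objectives $2|x_1\mp1|$, with their average as the oracle, rule out $\Delta=4$. We may therefore assume $d\ge C\ln^4(2d)\ln(2dT)$. Put
$$J=\lceil\log_2d\rceil,\quad m=\lfloor d/J\rfloor,\quad\sigma_j=2^{j-J},\quad\tau=\frac1{16J^{3/2}},\quad\theta^2=\frac{18\ln(4J(T+1))}{m-1}.$$
Then $\theta\le\tau$.

In $J$ orthogonal subspaces of dimension $m$, draw independent uniform orthonormal pairs $(u_j',v_j)$. Put $\bar u_j=\sqrt{1-\sigma_j^2}\,u_j'$ and $u_j=\bar u_j+\sigma_jv_j$. The objective is
$$f_u(x)=\max\Big\{\max_{j\le J}\big(-j/J-4\sqrt J\langle u_j,x\rangle\big),\ 8\sqrt J(\|x\|-1)-4\Big\}.$$
It is $8\sqrt J$-Lipschitz and is at most $-4$ at the point $\sum_ju_j/\sqrt J\in Q$. Define $f_{\bar u}$ by the same formula. The two functions agree for $\|x\|\ge3$.

Call $x$ *quiet* if $\|x\|>3$ or if $|\langle v_j,x\rangle|\le\theta$ for all $j$. Let $\delta=f_{\bar u}-f_u$ at quiet points, and $\delta=0$ elsewhere.

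Following the hiding argument of [6], run the algorithm against $f_{\bar u}$. Given $u'$ and the randomness of the algorithm, its queries and output are fixed. By (4), all of them are quiet with probability at least $1/2$, and in that case the real run is identical. Since $u_J=v_J$, the output then has value at least $-1-4\sqrt J\theta\ge-2$. So for some $u$ the conditional failure probability is at least $1/2$.

It remains to verify Assumption 3 conditionally on $u$. We do so with $\Delta=512J^2\theta^2$, which is at most the stated level. Fix $x$ with $\|x\|\le3$. Let $i$ be the largest index with $|\langle u_i,x\rangle|>\tau$, and let $i=0$ if there is none.

If $x$ is quiet, then for each $j>i$ the $j$-th affine piece of both functions is within $1/(2J)$ of $-j/J$. The pieces with $j>i+1$ are therefore dominated by piece $i+1$. Consequently,
$$|\delta(x)|\le8\sqrt J\,\theta\sigma_i=\Delta\cdot\frac{\sigma_i\tau}{4\theta}.\tag{11}$$
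If $\sigma_i\tau\le2\theta$, which includes the case $i=0$, then $|\delta(x)|\le\Delta/2$ and Assumption 3 holds at $x$.

Otherwise, note that given $u$ we have $v_i=\sigma_iu_i+\sqrt{1-\sigma_i^2}\,v'$. Here $v'$ is a uniform unit vector orthogonal to $u_i$ in the $i$-th subspace. So $x$ can be quiet only if $|\langle v',x\rangle|>\sigma_i\tau/2$. By (4) and $(m-1)\theta^2\ge18$,
$$\mathbb P(\delta(x)\ne0)\le2\exp\big(-(\sigma_i\tau)^2/(4\theta^2)\big).$$
Together with (11), this gives Assumption 3. □

**Remark 4** (Exhaustive search). Take an $\varepsilon/(2M)$-net of the ball with at most $(5MR/\varepsilon)^d$ points, and return the point with the smallest observed value. By a union bound, this tolerates the level $c\varepsilon/\sqrt{d\ln(5MR/\varepsilon)}$ under Assumption 3. Thus, in the setting of Theorem 4(b), a polynomial budget costs a factor of nearly $\sqrt d$ in the noise level. In the setting of Theorem 2 it costs only a constant.

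## §6. Conclusion

We have determined the maximum noise level for convex black-box optimization when the Lipschitz condition on the noise holds only in the $k$-th moment, $k\ge2$. For constant success probability and $\varepsilon\lesssim MR/(\log^*d)^2$, the level on a ball is of order $(\varepsilon/R)\min\{1,k/d\}$. It is attained by adding a Gaussian mask to the usual two-point method. For sufficiently small $\varepsilon$, the same approach gives the level on every origin-symmetric convex body up to logarithms. We have not determined the level for $1\le k<2$, and we do not know whether the logarithmic gap in Theorem 3 can be removed.
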